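\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ann}{\mathcal{A}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\f}{\varphi}
\newcommand{\ff}{\psi}
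\newcommand{\sem}[1]{[\![#1]\!]}

\title{\bfseries The Complexity of Knowledge on a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiring-annotated topological spaces (seats), due to Majer, Manoorkar, Poiger and Sedl\'ar, model evidence that has to be paid for. We study how such resources affect the complexity of reasoning. Over any countable semiring, each of their five logics has the finite model property and is Turing equivalent to an ideal membership problem. Over the tropical semirings of natural and rational numbers, and over every finitely presented commutative semiring with budgets written as terms, the four logics of strong bounded seats are PSPACE-complete or EXPTIME-complete.
We then consider the concrete seat in which evidence is bought by asking some of countably many independent questions, all of the same price, given by an ideal $P$. Assuming that one can compute what a budget buys, we prove a dichotomy. If $P^2=P^3$, the logic of this seat is decidable. Otherwise it is $\Pi^1_1$-complete on Cantor space and $\Pi^1_2$-complete on Baire space. In particular, the logic of knowledge on budgets of at most two bits has no recursive axiomatisation.
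\end{abstract}

\section{Introduction}

Observations have a price, and an agent who can afford only a few of them knows less than one who can afford them all. Majer, Manoorkar, Poiger and Sedl\'ar \cite{MMPS} built this fact into \emph{Topological Evidence Logic} (TEL) \cite{BBOS}. Their \emph{semiring-annotated topological spaces} (seats) attach to each open set, at each state, the resources that suffice to obtain it. The formula $\F_a\f$ says that the resource $a$ buys evidence for $\f$. They axiomatised five logics of seats. Among the problems they left open are the decidability and complexity of these logics, and the extension to seats of completeness theorems for specific spaces.

Without resources, the general and the concrete theory coincide. The logic $\mathbf{S4}$ of all topological spaces is PSPACE-complete \cite{Ladner}, and by the McKinsey--Tarski theorem it is also the logic of Cantor space and of Baire space \cite{MT}. We show that with resources the two theories can be very far apart.

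Our first contribution concerns the five logics. Over any countable semiring, each of them has the finite model property and is Turing equivalent to a membership problem for ideals of the semiring (Theorem~\ref{thm:dec}). When that problem is solvable in polynomial space, in a sense made precise below, we determine the exact complexity of the logic, which is PSPACE or EXPTIME (Theorem~\ref{thm:complexity}). For the four logics of strong bounded seats, this covers every finitely presented commutative semiring, with budgets written as terms.

Our main contribution concerns a concrete model. A state assigns an answer to each of countably many independent questions, and evidence is paid for question by question. The resources that pay for one question form an ideal $P$ of the semiring. Provided that one can compute what a budget buys, \emph{the logic of this seat is decidable if and only if $P^2=P^3$} (Theorem~\ref{thm:main}). If $P^2\neq P^3$, as happens for additive costs, the logic is $\Pi^1_1$-complete when the answers are bits and $\Pi^1_2$-complete when they are natural numbers. So no recursive axiom system admits a McKinsey--Tarski theorem for these seats. The lower bounds use only the budgets of zero, one and two questions. The threshold is sharp: with budgets of zero, one and arbitrarily many questions, the logic is decidable.

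We proceed as follows. Section~\ref{sec:motivation} recalls seats and motivates the concrete model. Section~\ref{sec:general} treats the five logics. Section~\ref{sec:query} defines query seats and states the dichotomy, whose two halves are proved in Sections~\ref{sec:one} and~\ref{sec:two}. Section~\ref{sec:related} compares our results with earlier work and Section~\ref{sec:conclusion} lists open problems. Some proofs are placed in Appendix~\ref{app}.

\section{Motivation}\label{sec:motivation}

In this section, we recall the framework of \cite{MMPS} (Section~\ref{sec:seats}) and describe the situations that query seats are meant to capture (Section~\ref{sec:examples}).

\subsection{Seats and their logics}\label{sec:seats}

Throughout, $K=\langle K,\oplus,\odot,\0,\1\rangle$ is a countable semiring, not necessarily commutative. The product $ab$ is the combination of two resources and $a\oplus b$ is a choice between them. An \emph{ideal} is a possibly empty subset closed under $\oplus$ and under multiplication by elements of $K$ on either side. It is \emph{strong} if it contains $a$ whenever it contains $a\oplus b$.

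An \emph{annotation} of a non-empty topological space $X$ assigns an ideal $\ann(U)$ to each open set $U$, monotonically in $U$, so that
\[
\0\in\ann(X),\qquad a\in\ann(U)\ \&\ b\in\ann(V)\ \Rightarrow\ ab\in\ann(U\cap V).
\]
It is \emph{strong} if all these ideals are, and \emph{bounded} if $\1\in\ann(X)$ and $\0\in\ann(\varnothing)$. A \emph{seat} is a space with an annotation $\ann_x$ for each state $x$. It is strong or bounded if every $\ann_x$ is, and \emph{uniform} if $\ann_x$ does not depend on $x$.

The language $\mathfrak L_K$ has the Boolean connectives, $\Box$, and $\F_a$ for $a\in K$. The language $\mathfrak L_{K\forall}$ adds the global modality $\A$, with dual $\E$. A \emph{model} is a seat with an arbitrary valuation, and $\sem\f$ is the set of states where $\f$ holds. The modality $\Box$ is interpreted as interior, and
\[
x\models\F_a\f\quad\text{iff}\quad a\in\ann_x(U)\text{ for some open }U\subseteq\sem\f .
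\]
We use the names of the five systems of \cite{MMPS} for the corresponding sets of valid formulas. Thus $\mathbf{S4}_K$, $\mathbf{S4sb}_K$ and $\mathbf{S4sub}_K$ are the $\mathfrak L_K$-logics of all seats, of strong bounded seats and of strong uniform bounded seats. The $\mathfrak L_{K\forall}$-logics of the last two classes are $\mathbf{S4sb}_{K\forall}$ and $\mathbf{S4sub}_{K\forall}$.

In algorithmic statements, elements of $K$ are given by names from a polynomial-time decidable set of strings. Every element has at least one name.

\subsection{Independent questions}\label{sec:examples}

\begin{example}[Reading bits]\label{ex:bits}
An agent has random access to an infinite binary sequence $x$ and pays one unit for each bit read. The cost of verifying a property is the least number of bits of $x$ that guarantee it. This is the \emph{certificate complexity} of the property at $x$ \cite{BdW}.
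\end{example}

\begin{example}[Consulting agents]
In \cite[Example~2.4]{MMPS}, an observer obtains evidence by pooling the information of a finite group of agents. Suppose that every combination of local states is possible, as in the hypercube systems of \cite{LMR}, and that each agent charges the same fee. A budget of $k$ fees then buys whatever is distributed knowledge in some group of at most $k$ agents.
\end{example}

In both examples the sources are independent, and this has logical consequences. Suppose that one bit can guarantee $p$ and that one bit can guarantee $\neg p$. These must be the two values of the same position, so one bit always decides $p$. Nothing of this kind holds in arbitrary seats. We shall see that such consequences cannot be listed effectively.

\section{Decidability and complexity}\label{sec:general}

In this section, we isolate the algebraic problem that governs the five logics (Section~\ref{sec:membership}) and determine their complexity when this problem is easy (Section~\ref{sec:tame}).

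\subsection{Ideal membership}\label{sec:membership}

\begin{definition}
Let $\bar a=(a_1,\dots,a_n)\in K^n$ and $S\subseteq\{1,\dots,n\}$. An \emph{$S$-product} is a product of elements of $K$ in which the $a_i$ with $i\in S$ occur as factors at distinct positions. For an upward closed family $\fam$ of such sets $S$, define the following, where empty sums are allowed.
\begin{itemize}
\item $\Id(\bar a,\fam)$ is empty if $\fam$ is. Otherwise it consists of the finite sums of $S$-products with $\varnothing\neq S\in\fam$.
\item $\Id^s(\bar a,\fam)$ consists of those $b$ for which some $b\oplus c$ is a finite sum of $S$-products with $S\in\fam$.
\end{itemize}
The problem $\Mem(K)$ asks, given $b,\bar a,\fam$, whether $b\in\Id(\bar a,\fam)$. The problem $\Mem^s(K)$ asks the same for $\Id^s$.
\end{definition}

Both ideals grow with $\fam$. They describe what the seat conditions force.

\begin{lemma}[Least annotations]\label{lem:least}
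Let $U_1,\dots,U_n$ be open and put $\fam_V=\{S\mid\bigcap_{i\in S}U_i\subseteq V\}$. Then $V\mapsto\Id(\bar a,\fam_V)$ is the least annotation $\ann$ with $a_i\in\ann(U_i)$ for all $i$, and $V\mapsto\Id^s(\bar a,\fam_V)$ is the least strong bounded one.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:least}.
\end{proof}

Call a finite set $\Phi$ of formulas \emph{closed} if it is closed under subformulas and contains $\Box\ff$ along with each $\F_a\ff$. A \emph{type} is a set $t\subseteq\Phi$ that respects the Boolean connectives and contains $\ff$ whenever it contains $\Box\ff$. Write $t\le t'$ if every formula $\Box\ff$ of $t$ belongs to $t'$. The type of a state is the set of members of $\Phi$ true there.

\begin{definition}
Fix one of the five logics. A set $T$ of types is \emph{saturated} if the following hold for all $t\in T$.
\begin{itemize}
\item[(S1)] If $\Box\ff\in\Phi\setminus t$, then some $t'\ge t$ in $T$ omits $\ff$.
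\item[(S2)] Let $\F_{a_1}\f_1,\dots,\F_{a_n}\f_n$ be the $\F$-formulas of $t$ and let $\F_b\ff\in\Phi\setminus t$. Let $\fam$ consist of those $S$ such that every member of $T$ including $\{\Box\f_i\mid i\in S\}$ contains $\ff$. Then $b\notin\Id(\bar a,\fam)$.
\item[(S3)] For $\A\ff\in\Phi$, we have $\A\ff\in t$ iff all members of $T$ contain $\ff$.
\end{itemize}
For the four logics of strong bounded seats, $\Id^s$ replaces $\Id$. For the two uniform logics, all members of $T$ must also have the same $\F$-formulas.
\end{definition}

\begin{lemma}\label{lem:saturated}
A non-empty set of types is saturated iff it is the set of types of the states of a model in the relevant class.
\end{lemma}
\begin{proof}
For the types of a model, only (S2) needs an argument. At a state $x$ of type $t$ we have $a_i\in\ann_x(U_i)$ for $U_i=\sem{\Box\f_i}$, and $\fam=\fam_V$ for $V=\sem{\Box\ff}$. If $b$ were in the ideal, Lemma~\ref{lem:least} would give $x\models\F_b\ff$.

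Conversely, let $T$ be saturated and write $|\ff|=\{t\in T\mid\ff\in t\}$. Take the $\le$-upsets of $T$ as open sets and interpret $p$ by $|p|$. Let $\ann_t$ be the least (strong bounded) annotation with $a_i\in\ann_t(|\Box\f_i|)$ for all $\F_{a_i}\f_i\in t$. This model is uniform when required. We show $\sem\chi=|\chi|$ for $\chi\in\Phi$ by induction. The cases of $\Box$ and $\A$ follow from (S1) and (S3). If $\F_b\ff\in t$, then the open set $|\Box\ff|\subseteq|\ff|$ witnesses $t\models\F_b\ff$. If $t\models\F_b\ff$ with witness $V\subseteq|\ff|$, then $\fam_V$ is included in the family $\fam$ of (S2), so $\F_b\ff\in t$.
\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
For every countable semiring $K$, the five logics have the finite model property. The logic $\mathbf{S4}_K$ is Turing equivalent to $\Mem(K)$, and each of the other four is Turing equivalent to $\Mem^s(K)$.
\end{theorem}
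\begin{proof}
By Lemma~\ref{lem:saturated}, $\f\in\Phi$ is satisfiable iff it belongs to a member of a saturated set, and the model built from this set is finite. Saturation is decidable relative to the membership problem. For the converse reduction, consider
\[
\bigwedge_{i\le n}\F_{a_i}p_i\ \to\ \F_b\bigvee_{S\in\fam}\ \bigwedge_{i\in S}p_i .
\]
If $b$ is in the relevant ideal, this is valid by Lemma~\ref{lem:least}, applied to $U_i=\sem{\Box p_i}$. Otherwise take the discrete space of subsets of $\{1,\dots,n\}$, interpret $p_i$ by $U_i=\{S\mid i\in S\}$, and use the least (strong bounded) annotation at every state. The disjunction defines a set $V$ with $\fam_V=\fam$, so the formula fails in this uniform model.
\end{proof}

\subsection{Tame semirings}\label{sec:tame}

We call a membership problem \emph{tame} if it is decidable in space polynomial in the length of $b,\bar a$ when $\fam$ is given by an oracle.

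\begin{theorem}[Complexity]\label{thm:complexity}
If $\Mem(K)$ is tame, then $\mathbf{S4}_K$ is PSPACE-complete. If $\Mem^s(K)$ is tame, then:
\begin{enumerate}
\item $\mathbf{S4sb}_K$, $\mathbf{S4sub}_K$ and $\mathbf{S4sub}_{K\forall}$ are PSPACE-complete;
\item $\mathbf{S4sb}_{K\forall}$ is EXPTIME-complete if $K$ is not a ring, and PSPACE-complete if it is.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\begin{example}
Consider the tropical semirings $\langle\N\cup\{\infty\},\min,+,\infty,0\rangle$ and $\langle\mathbb Q_{\ge0}\cup\{\infty\},\min,+,\infty,0\rangle$, with numbers in binary. Here $b\in\Id^s(\bar a,\fam)$ iff $b=\infty$ or $b\ge\sum_{i\in S}a_i$ for some $S\in\fam$. For $\Id$, one also requires $\fam$ and $S$ to be non-empty. Both problems are tame. The same holds with $\max$ in place of $+$.
\end{example}

Tameness of $\Mem^s(K)$ is not special to numerical semirings.

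\begin{proposition}\label{prop:fp}
Let elements of a finitely presented commutative semiring $K$ be named by terms built from the generators with $\0,\1,\oplus,\odot$.
\begin{enumerate}
\item For every such $K$, the problem $\Mem^s(K)$ is tame.
\item For some such $K$, the problem $\Mem(K)$ is undecidable. For this $K$, the logic $\mathbf{S4}_K$ is undecidable while $\mathbf{S4sb}_K$ is PSPACE-complete.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fp}.
\end{proof}

\section{Query seats}\label{sec:query}

In this section, we formalise the examples of Section~\ref{sec:examples} over an arbitrary semiring and state our main result.

From now on, the set $\Lambda$ of \emph{answers} is either $\N$ or $\{0,\dots,q-1\}$ with $q\ge2$. The space $X=\Lambda^\N$ carries the product topology, so it is Baire space or Cantor space. A \emph{literal} is a pair consisting of a coordinate and an answer, and we identify a state with its set of literals. A set of literals is \emph{compatible} if no two of them share a coordinate. A finite compatible set $s$ \emph{certifies} $Q\subseteq X$ if every state including $s$ lies in $Q$. In a model, we also speak of certifying a formula, and we identify a literal with its singleton. The state $x[s]$ is obtained from $x$ by overwriting it with $s$.

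A \emph{price} is a non-empty ideal $P$ of $K$, thought of as the set of resources that pay for one question. Put $P^0=K$, and for $k\geq1$ let $P^k$ be the set of finite sums of products of $k$ members of $P$. These ideals form a descending chain.

\begin{definition}[Query seats]
For an open set $U\ni x$, let $c_x(U)$ be the least size of a set $s\subseteq x$ that certifies $U$. The \emph{query seat} $\mathbf Q(\Lambda,P)$ is the space $\Lambda^\N$ with
\[
\ann_x(U)=P^{\,c_x(U)}\ \text{ if }x\in U,\qquad \ann_x(U)=\{\0\}\ \text{ if }x\notin U.
\]
\end{definition}

This is a bounded seat, since $c_x$ is antitone, $c_x(X)=0$ and $c_x(U\cap V)\le c_x(U)+c_x(V)$. For $k\in\N\cup\{\infty\}$, we introduce a modality $\Box_k$ on $X$ by
\[
x\models\Box_k\f\quad\text{iff}\quad\text{some finite }s\subseteq x\text{ with }|s|\le k\text{ certifies }\f .
\]
Thus $\Box_0$ is $\A$ and $\Box_\infty$ is $\Box$. Let $\nu(a)=\sup\{k\mid a\in P^k\}$ be the number of questions that $a$ buys. By the definitions, $\mathbf Q(\Lambda,P)$ validates
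\begin{equation}\label{eq:translate}
\F_\0\f\qquad\text{and}\qquad \F_a\f\leftrightarrow\Box_{\nu(a)}\f\quad(a\neq\0).
\end{equation}
We call $P$ \emph{effective} if, from a name of $a$, one can compute $\nu(a)$ and decide whether $a=\0$.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $P$ be an effective price in a countable semiring $K$. Let $\mathbf L$ be the set of formulas of $\mathfrak L_K$, or of $\mathfrak L_{K\forall}$, that are valid in $\mathbf Q(\Lambda,P)$.
\begin{enumerate}
\item If $P^2=P^3$, then $\mathbf L$ is decidable.
\item If $P^2\neq P^3$, then $\mathbf L$ is $\Pi^1_1$-complete for finite $\Lambda$ and $\Pi^1_2$-complete for $\Lambda=\N$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $P^2=P^3$, then $P^k=P^2$ for all $k\ge2$, so $\nu$ takes values in $\{0,1,\infty\}$. Apply \eqref{eq:translate} and Theorem~\ref{thm:one} below. If $P^2\ne P^3$, then $P^0\supsetneq P^1\supsetneq P^2\supsetneq P^3$, so $\nu$ takes each of the values $0,1,2$ on non-zero elements. Apply \eqref{eq:translate} and Theorem~\ref{thm:two} below.
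\end{proof}

\begin{example}
Example~\ref{ex:bits} is the query seat with $\Lambda=\{0,1\}$ and $P=\{a\mid a\ge1\}$ in the tropical semiring of natural numbers. It is strong and bounded. Since $P^k=\{a\mid a\ge k\}$, it falls under case~2. If $K$ is a bounded distributive lattice of access rights, then $P^2=P$ for every price, so effective prices fall under case~1.
\end{example}

\begin{remark}
The knowledge operator $\mathit{Kn}^a_b$ of \cite{MMPS} requires truthful evidence within budget $a$ that meets all non-empty evidence within budget $b$. In a query seat, all evidence available at $x$ for a budget other than $\0$ contains $x$. Hence $\mathit{Kn}^a_b$ is $\Box_{\nu(a)}$ for $a,b\ne\0$, and the lower bounds in case~2 hold for the language whose only modalities are these knowledge operators.
\end{remark}

\section{One question}\label{sec:one}

In this section, we show that the logic of $\Lambda^\N$ with the modalities $\Box_0$, $\Box_1$ and $\Box$ is decidable. The idea is to classify coordinates by what their literals certify, and to count the coordinates in each class only up to a threshold.

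Fix a formula $\f$ with set of subformulas $\Phi$. Here a \emph{type} is a subset of $\Phi$ that respects the Boolean connectives and contains $\ff$ whenever it contains some $\Box_k\ff$. Put
\[
\Psi=\{\ff\mid\Box_1\ff\in\Phi\},\qquad m=|\Psi|,\qquad J(t)=\{\ff\mid\Box_1\ff\in t\}.
\]
A \emph{label} is a subset of $\Psi$, and a \emph{colour} is a non-empty set of at most $|\Lambda|$ labels.

\begin{definition}[Blueprints]
Consider a non-empty list $\gamma_1,\dots,\gamma_r$ of colours, each occurring at most $m+1$ times, a set $\Gamma$ of colours from the list, and a set $T$ of types. A \emph{selection} is a tuple $(L_1,\dots,L_r)$ with $L_i\in\gamma_i$, and its \emph{value} is $\bigcup_iL_i$. For $t,t'\in T$, write $t\preceq t'$ if every formula $\Box\ff$ of $t$ is in $t'$, and $J(t')$ is the union of $J(t)$ with zero or more labels from $\bigcup\Gamma$. These data form a \emph{blueprint} if:
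\begin{itemize}
\item[(B1)] the values of selections are exactly the sets $J(t)$ with $t\in T$;
\item[(B2)] for $t\in T$ and $L\in\bigcup\Gamma$, some $t'\succeq t$ has $J(t')=J(t)\cup L$;
\item[(B3)] for $t\in T$ and $\Box\ff\in\Phi\setminus t$, some $t'\succeq t$ omits $\ff$;
\item[(B4)] for $i\le r$, $L\in\gamma_i$ and $\ff\in\Psi\setminus L$, there is $t\in T$ omitting $\ff$ such that $J(t)$ is the value of a selection with $L_i=L$;
\item[(B5)] for $t\in T$ and $\Box_0\ff\in\Phi$, we have $\Box_0\ff\in t$ iff all members of $T$ contain $\ff$.
\end{itemize}
\end{definition}

Note that $\preceq$ is a preorder.

\begin{lemma}\label{lem:toblueprint}
The set $T$ of types realised in a model on $\Lambda^\N$ is part of a blueprint.
\end{lemma}
\begin{proof}
Label each literal with the set of members of $\Psi$ that it certifies, and colour each coordinate with the set of labels of its literals. If $x$ has type $t$, then $J(t)$ is the union of the labels in $x$. List each colour as often as it occurs, but at most $m+1$ times. Let $\Gamma$ consist of the colours that occur infinitely often. Condition (B5) is immediate.

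Given a selection, map the coordinates of each colour onto the positions of that colour in the list. On each coordinate, take a literal with the label selected for its position. The resulting state has a type $t$ such that $J(t)$ is the value of the selection.

Conversely, let $x$ have type $t$ and let $\ell\in x$ lie on a coordinate of colour $\gamma_i$. Then $J(t)$ is the value of a selection in which $L_i$ is the label of $\ell$. Indeed, for a colour with at most $m+1$ coordinates we can select all the labels used by $x$. For any other colour, $m$ of these labels, possibly with repetitions, have the same union as all of them, which leaves a position to spare. This proves (B1). It also proves (B4), because a literal whose label omits $\ff$ belongs to a state refuting $\ff$.

Finally, let $x$ have type $t$. Choose a finite $s\subseteq x$ that certifies every formula $\Box\ff$ of $t$, covers all coordinates with colours outside $\Gamma$, and has labels with union $J(t)$. Every state including $s$ has a type $t'\succeq t$. Adding to $s$ a literal with label $L\in\bigcup\Gamma$ gives (B2). Since $s$ does not certify $\ff$ when $\Box\ff\in\Phi\setminus t$, we also get (B3).
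\end{proof}

\begin{lemma}\label{lem:fromblueprint}
For every blueprint, some model on $\Lambda^\N$ realises exactly its types.
\end{lemma}
\begin{proof}
Split $\N$ into consecutive finite blocks. Block $0$ has $r$ coordinates coloured $\gamma_1,\dots,\gamma_r$. Each later block has $|\gamma|$ coordinates of each colour $\gamma\in\Gamma$. On a coordinate of colour $\gamma$, label the literals by members of $\gamma$, using all of them.

Each block also has $|T|$ pairs of uncoloured \emph{switch} coordinates. The parities of the sums of these pairs form a string of $|T|$ bits. For each non-empty subset of $T$, fix a surjection from such strings onto it, so that the switches can choose a member of the subset. Prescribing one switch literal leaves every choice available.

A state $x$ determines a \emph{run} $t_0\preceq t_1\preceq\cdots$ as follows. Let $J_k$ be the union of the labels of $x$ in blocks $0,\dots,k$. The switches of block $k$ choose $t_k$ among the $t\in T$ with $J(t)=J_k$ and, if $k>0$, with $t\succeq t_{k-1}$. Such types exist by (B1) and (B2). Let $g(x)$ be the first type, in a fixed enumeration, that occurs infinitely often in the run. Then $J(g(x))$ is the union of all labels in $x$.

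By (B1), for each $t\in T$, every colour in $\Gamma$ has a member included in $J(t)$. This gives two ways of steering a run.
\begin{itemize}
\item[(a)] If $t\succeq t_k$, the blocks after block $k$ can be refilled so that the rest of the run is constantly $t$. In each of them, use exactly those labels from $\bigcup\Gamma$ that are included in $J(t)$, and let the switches choose $t$.
\item[(b)] Any selection with value $J(t)$ gives a state whose run is constantly $t$. We may prescribe one literal of this state, provided that it is a switch literal, a literal of block $0$ with the selected label, or a later literal whose label is included in $J(t)$.
\end{itemize}
In particular, $g$ maps onto $T$. Make $p$ true at $x$ iff $p\in g(x)$. We show by induction that $x\models\chi$ iff $\chi\in g(x)$, for $\chi\in\Phi$. The Boolean cases are clear, and the case of $\Box_0$ follows from (B5).

\emph{Case} $\chi=\Box\ff$: There are arbitrarily large $k$ with $t_k=g(x)$. If $\Box\ff\in t_k$, then every $x'$ agreeing with $x$ up to block $k$ has $g(x')\succeq t_k$, so it satisfies $\ff$. If $\Box\ff\notin t_k$, then by (B3) and (a) some such $x'$ refutes $\ff$.

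\emph{Case} $\chi=\Box_1\ff$: If $\ff\in J(g(x))$, then $\ff$ is in the label of some $\ell\in x$. Every $x'\ni\ell$ has $\ff\in J(g(x'))\subseteq g(x')$, so $\ell$ certifies $\ff$. If $\ff\notin J(g(x))$, then all labels in $x$ omit $\ff$. By (B4) and (b), no labelled literal of $x$ certifies $\ff$. Since $r\geq1$, condition (B4) also gives a type omitting $\ff$, so by (b) no switch literal certifies $\ff$ either.
\end{proof}

\begin{theorem}[One question]\label{thm:one}
Validity on $\Lambda^\N$ is decidable for formulas whose modalities are among $\Box_0$, $\Box_1$ and $\Box$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:toblueprint} and~\ref{lem:fromblueprint}, $\f$ is satisfiable iff it belongs to a type of a blueprint. The finitely many blueprints can be computed from $\f$.
\end{proof}

\section{Two questions}\label{sec:two}

In this section, we show that $\Box_0$, $\Box_1$ and $\Box_2$ can describe first-order structures (Section~\ref{sec:fo}) and express that a relation has no infinite path (Section~\ref{sec:termination}). This yields the exact complexity (Section~\ref{sec:exact}). We first fix a normal form.

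\begin{definition}
Consider finite vocabularies of binary relation symbols that include $=$ and $\rhd$. A \emph{plain theory} is a finite set of sentences of the forms
\[
\forall\bar y\,\theta\qquad\text{and}\qquad\forall\bar y\,\exists\bar z\,\theta\ \text{ with }|\bar y|\le2,
\]
where $\theta$ is quantifier-free and each atom has two distinct variables. If $u\rhd v$, we call $v$ a \emph{child} of $u$. A structure is \emph{terminating} if it has no infinite path $u_0\rhd u_1\rhd\cdots$. It is \emph{$\Lambda$-small} if it is countable, each element is a child of at most one element and, when $\Lambda$ is finite, each element has at most one child.
\end{definition}

\begin{lemma}\label{lem:plain}
Let $Z\subseteq\N$ be $\Sigma^1_1$ if $\Lambda$ is finite, and $\Sigma^1_2$ if $\Lambda=\N$. There is a computable sequence of plain theories $\Theta_e$ such that $\Theta_e$ has a terminating $\Lambda$-small model for $e\in Z$, and no terminating model for $e\notin Z$.
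\end{lemma}
\begin{proof}
See Appendix~\ref{app:plain}.
\end{proof}

\subsection{Describing first-order structures}\label{sec:fo}

Fix a plain theory $\Theta$. We may assume that it contains the following valid sentences, the first for every relation symbol $R$, including $=$:
\begin{gather}
\forall y\,y'z\,\bigl(y=y'\to(R(y,z)\leftrightarrow R(y',z))\land(R(z,y)\leftrightarrow R(z,y'))\bigr),\label{eq:cong}\\
\forall y\,y'\,\exists z\,(y'=z).\label{eq:copy}
\end{gather}
Let $n\ge3$ bound the number of variables in a sentence of $\Theta$, and put $N=2n$. We call $1,\dots,N$ \emph{sorts}. Let $\Delta$ be $\bigwedge_{i\ne j}y_i=y_j$, where $i,j$ range over sorts. The plain theory $\Theta^+$ consists of
\begin{itemize}
\item all sentences obtained from $\Theta$ by renaming variables injectively into $y_1,\dots,y_N$;
\item $\exists y_1\dots y_N\,\Delta$ and, for each sort $i$, the sentence $\forall y_i\,\exists(y_j)_{j\ne i}\,\Delta$.
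\end{itemize}
Each sort will be a set of literals serving as a copy of the domain. Literals of different sorts may share a coordinate, and the spare sorts let us avoid such clashes.

Take propositional variables $d_i$ and $r^+_{Rij},r^-_{Rij}$, for each symbol $R$ and sorts $i\neq j$. Put
\[
\delta_i=\Box_1d_i,\qquad \rho^\pm_{Rij}=\Box_2(\delta_i\land\delta_j\land r^\pm_{Rij}).
\]
Recall that $\A$ is $\Box_0$. Let $\chi_0$ be the conjunction, over all $R$ and $i\ne j$, of
\begin{gather}
\E\bigwedge_{k\le N}\neg\delta_k,\qquad \A\neg\Box_1(d_i\land d_j),\label{eq:sorts}\\
\A(\delta_i\land\delta_j\to\rho^+_{Rij}\lor\rho^-_{Rij}),\qquad
\A\neg\Box_2(\delta_i\land\delta_j\land r^+_{Rij}\land r^-_{Rij}).\label{eq:relations}
\end{gather}

Consider a model of $\chi_0$ on $\Lambda^\N$. Let $D_i$ be the set of literals certifying $d_i$, so that $\delta_i$ holds at $x$ iff $x$ meets $D_i$. By \eqref{eq:sorts}, the $D_i$ are pairwise disjoint and some state $o$, which we fix, meets none of them. Evaluating at $o[s]$, we see that for finite compatible $s$,
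\begin{equation}\label{eq:meets}
s\text{ certifies }\delta_i\quad\text{iff}\quad s\cap D_i\ne\varnothing .
\end{equation}
For a set $I$ of sorts, an \emph{$I$-tuple} is a compatible family $(u_i)_{i\in I}$ with $u_i\in D_i$. By \eqref{eq:meets}, the $I$-tuples are exactly the sets of size at most $|I|$ that certify $\bigwedge_{i\in I}\delta_i$.

In particular, $\rho^\pm_{Rij}$ holds at $x$ iff $x$ includes an $\{i,j\}$-tuple certifying $r^\pm_{Rij}$. Each $\{i,j\}$-tuple $(u_i,u_j)$ is the only one included in $o[u_i,u_j]$. So by \eqref{eq:relations} it certifies exactly one of $r^+_{Rij}$ and $r^-_{Rij}$. In the first case we say that it \emph{satisfies} $R(y_i,y_j)$. This defines when an $I$-tuple satisfies a Boolean combination $\theta$ of such atoms with $i,j\in I$. Put
\[
\theta^I=\bigwedge_{i\in I}\delta_i\ \land\bigwedge_{R(y_i,y_j)\text{ in }\theta}\neg(\rho^+_{Rij}\land\rho^-_{Rij})\ \land\ \theta',
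\]
where $\theta'$ results from $\theta$ by replacing each $R(y_i,y_j)$ with $\rho^+_{Rij}$.

\begin{lemma}[Quantifiers]\label{lem:quant}
The following hold in every model of $\chi_0$.
\begin{enumerate}
\item If $x\models\theta^I$, then $x$ includes an $I$-tuple, and every $I$-tuple in $x$ satisfies $\theta$.
\item If an $I$-tuple $\bar u$ satisfies $\theta$, then $o[\bar u]\models\theta^I$.
\item The formula $\A\neg(\neg\theta)^I$ holds iff every $I$-tuple satisfies $\theta$.
\item For $J\subseteq I$, the formula $\A\neg\Box_{|J|}(\bigwedge_{j\in J}\delta_j\land\neg\theta^I)$ holds iff every $J$-tuple extends to an $I$-tuple satisfying $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The first conjunct provides a tuple. Let $\bar u\subseteq x$ be any $I$-tuple and let $R(y_i,y_j)$ occur in $\theta$. If $\bar u$ satisfies this atom, then $x\models\rho^+_{Rij}$. If not, then $x\models\rho^-_{Rij}$, and so $x\not\models\rho^+_{Rij}$. Since $x\models\theta'$, the tuple satisfies $\theta$.

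2. For $i\neq j$ in $I$, the only $\{i,j\}$-tuple in $o[\bar u]$ is $(u_i,u_j)$. So exactly one of $\rho^\pm_{Rij}$ holds there, according to whether $\bar u$ satisfies the atom.

3 and 4. By 1 and 2, a $J$-tuple is included in a state satisfying $\theta^I$ iff it extends to an $I$-tuple satisfying $\theta$. The formula in 4 says that no $J$-tuple certifies $\neg\theta^I$, so 4 follows. For 3, apply the same observation to $J=\varnothing$ and $\neg\theta$.
\end{proof}

Translate each universal sentence of $\Theta^+$ by the formula in item~3, and each other sentence by the formula in item~4. Here $I$ indexes all its quantified variables and $J$ the universal ones. Let $\chi_1$ be the conjunction of the translations. As $|J|\le2$, it uses only $\Box_0$, $\Box_1$ and $\Box_2$.

Now consider a model of $\chi_0\land\chi_1$, and let $M$ be the set of $\{1,\dots,N\}$-tuples satisfying $\Delta$. It is non-empty, and every literal in $D_i$ is the $i$th entry of a member of $M$. For $\bar u,\bar v\in M$, call a pair of sorts $(i,j)$ \emph{free} if $i\ne j$ and $u_i,v_j$ lie on different coordinates. Define $R(\bar u,\bar v)$ to hold iff $(u_i,v_j)$ satisfies $R(y_i,y_j)$, where $(i,j)$ is free.

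\begin{lemma}[Decoding]\label{lem:decode}
These relations are well defined. The relation interpreting $=$ is a congruence on $M$, and the quotient is a model of $\Theta$.
\end{lemma}
\begin{proof}
The entries of a tuple lie on distinct coordinates. So for each $i$ there are at most two $j$ such that $(i,j)$ is not free. In particular, free pairs exist. Suppose that $(i,j)$ and $(k,j)$ are free and $i\ne k$. Then $(u_i,u_k,v_j)$ is an $\{i,k,j\}$-tuple satisfying $y_i=y_k$, so by a renaming of \eqref{eq:cong} the two pairs give the same truth value. The same holds for free pairs with the same first sort. Given any free pairs $(i,j)$ and $(k,l)$, use $N>4$ to find $h$ such that $(i,h)$ and $(k,h)$ are free. The sequence $(i,j),(i,h),(k,h),(k,l)$ shows that $R(\bar u,\bar v)$ is well defined.

Given at most $n$ members of $M$, not necessarily distinct, we can choose a sort for each so that any two of the choices form a free pair. Indeed, each earlier choice excludes at most two of the $2n$ sorts. The chosen entries form a tuple that satisfies the same atoms as the given members. So the universal sentences of $\Theta$ hold in $M$, by their renamings in $\Theta^+$.

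For a sentence $\forall\bar y\,\exists\bar z\,\theta$, choose sorts for the values of $\bar y$ in this way, and further distinct sorts for $\bar z$. The renamed sentence extends our tuple to one satisfying $\theta$. Each new literal is an entry of a member of $M$, and these members are witnesses for $\bar z$.

Finally, $=$ is reflexive on $M$ by the definition of $M$. Together with \eqref{eq:cong}, this makes it a congruence.
\end{proof}

\subsection{Expressing termination}\label{sec:termination}

So far we have only used states that differ from $o$ in finitely many places. Other states can store an entire infinite path, and we now exploit this. Take a new variable $b$. Put $\beta=\Box_1b$ and $\eta_i=(y_i\rhd y_{3-i})^{\{1,2\}}$ for $i=1,2$. Let $\chi_2$ be the conjunction of
\begin{gather}
\E\neg\beta,\qquad\A\neg\Box_1(b\land d_1),\qquad\A\neg\Box_1(b\land d_2),\label{eq:blank}\\
\A\Bigl(\delta_1\lor\delta_2\to\bigvee_{i=1,2}\bigl(\Box_1(\delta_i\land\neg\eta_i)\lor\Box_2(\delta_i\land\beta\land\neg\eta_i)\bigr)\Bigr).\label{eq:stop}
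\end{gather}
Informally, \eqref{eq:stop} says that whenever a state stores some element, two questions suffice to exhibit a stored element with no stored child.

\begin{lemma}[Termination]\label{lem:terminate}
In a model of $\chi_0\land\chi_1\land\chi_2$, the quotient of $M$ is terminating.
\end{lemma}
\begin{proof}
Suppose that $\bar u^0\rhd\bar u^1\rhd\cdots$ in $M$. Let $\ell_k$ be the first entry of $\bar u^k$ for even $k$, and the second entry for odd $k$.

We first arrange, successively for each $k$, that $\ell_k$ and $\ell_{k+1}$ are compatible. Let $\ell_k\in D_i$, and choose $j\ge3$ such that $u^{k+1}_j$ is compatible with $\ell_k$. By a renaming of \eqref{eq:copy}, some $\ell\in D_{3-i}$ extends $(\ell_k,u^{k+1}_j)$ to a tuple satisfying $y_j=y_{3-i}$. A member of $M$ with entry $\ell$ is then congruent to $\bar u^{k+1}$, and we put it in the place of $\bar u^{k+1}$.

Now, if $\ell_k\in D_i$, the tuple $(\ell_k,\ell_{k+1})$ satisfies $y_i\rhd y_{3-i}$. By Lemma~\ref{lem:quant},
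\begin{equation}\label{eq:edge}
o[\ell_k,\ell_{k+1}]\models\eta_i .
\end{equation}
Call a coordinate \emph{used} if some $\ell_k$ lies on it. Obtain $x$ from $o$ by writing on each used coordinate one of the $\ell_k$ that lie on it. Then $x\models\delta_1\lor\delta_2$, so \eqref{eq:stop} gives $i$ and a set $s\subseteq x$ certifying $\neg\eta_i$.

Let $B$ be the set of literals certifying $b$. By \eqref{eq:blank}, it is disjoint from $D_1\cup D_2$ and, as in \eqref{eq:meets}, every set certifying $\beta$ meets $B$. So $s$ is $\{\ell\}$ or $\{\ell,w\}$, with $\ell\in D_i$ and $w\in B$. Since $o$ does not meet $D_i$, we have $\ell=\ell_k$ for some $k$. Since $w\notin D_1\cup D_2$, the literal $w$, if present, belongs to $o$ and lies on an unused coordinate. Hence $s\subseteq o[\ell_k,\ell_{k+1}]$, which contradicts \eqref{eq:edge}.
\end{proof}

The converse is where the number of answers matters, because all children of an element have to be stored on one coordinate.

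\begin{lemma}[Encoding]\label{lem:encode}
If $\Theta$ has a terminating $\Lambda$-small model, then $\chi_0\land\chi_1\land\chi_2$ is satisfiable on $\Lambda^\N$.
\end{lemma}
\begin{proof}
Call two elements of the model \emph{siblings} if they are equal or are children of the same element. This is an equivalence relation, and it is trivial if $\Lambda$ is finite. So we can choose distinct literals $u^i$ with non-zero answers, for all elements $u$ and sorts $i$, such that $u^i$ and $v^j$ share a coordinate iff $i=j$ and $u,v$ are siblings. A \emph{blank} is a literal that is not among the chosen ones and lies on the coordinate of some $u^1$ or $u^2$. At a state $x$, make
\begin{itemize}
\item $d_i$ true iff $x$ contains some $u^i$;
\item $r^+_{Rij}$ true iff $x$ contains some $u^i,v^j$ with $R(u,v)$;
\item $r^-_{Rij}$ true iff $x$ contains some $u^i,v^j$ with $\neg R(u,v)$;
\item $b$ true iff $x$ contains a blank.
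\end{itemize}
Let $o$ be the constant state $0$. By overwriting $o$, we see that $D_i$ consists exactly of the $u^i$. Likewise, $\{u^i,v^j\}$ certifies $r^+_{Rij}$ iff $R(u,v)$, and it certifies $r^-_{Rij}$ iff $\neg R(u,v)$. So $\chi_0$ holds. Literals of different sorts are always compatible and $\Theta^+$ is true in the given structure, so $\chi_1$ holds by Lemma~\ref{lem:quant}.

Some state contains no blank. By overwriting it, we see that the literals certifying $b$ are exactly the blanks. This gives \eqref{eq:blank}.

For \eqref{eq:stop}, let $x\models\delta_1\lor\delta_2$. By termination, there is $u^i\in x$ with $i\in\{1,2\}$ such that $x$ contains no $v^{3-i}$ with $u\rhd v$. By Lemma~\ref{lem:quant}(1), any state that contains $u^i$ and satisfies $\eta_i$ does contain such a $v^{3-i}$. So if $u$ has no children, then $u^i$ certifies $\delta_i\land\neg\eta_i$. Otherwise the $v^{3-i}$ with $u\rhd v$ are exactly the non-blank literals on one coordinate. The literal $w$ of $x$ on that coordinate is then a blank, and $\{u^i,w\}$ certifies $\delta_i\land\beta\land\neg\eta_i$.
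\end{proof}

\subsection{The exact complexity}\label{sec:exact}

Valuations are arbitrary subsets of $\Lambda^\N$, so an upper bound in the analytical hierarchy also requires proof.

\begin{lemma}\label{lem:upper}
For formulas with modalities $\Box_k$, $k\in\N\cup\{\infty\}$, satisfiability on $\Lambda^\N$ is $\Sigma^1_1$ if $\Lambda$ is finite and $\Sigma^1_2$ if $\Lambda=\N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Two questions]\label{thm:two}
Validity on $\Lambda^\N$ is $\Pi^1_1$-complete if $\Lambda$ is finite and $\Pi^1_2$-complete if $\Lambda=\N$. This holds both for the language with all the modalities $\Box_k$ and for its fragment with $\Box_0$, $\Box_1$ and $\Box_2$.
\end{theorem}
\begin{proof}
The upper bounds are given by Lemma~\ref{lem:upper}. Let $Z$ and $\Theta_e$ be as in Lemma~\ref{lem:plain}. By Lemmas~\ref{lem:decode}--\ref{lem:encode}, the formula $\chi_0\land\chi_1\land\chi_2$ computed from $\Theta_e$ is satisfiable iff $e\in Z$.
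\end{proof}

Allowing only finitely many sources does not restore axiomatisability. The modalities $\Box_k$ are interpreted on finite cubes $\Lambda^l$ by the same clause.

\begin{corollary}\label{cor:finite}
Let $\Lambda$ be finite. The set of formulas in $\Box_0,\Box_1,\Box_2$ that are valid on $\Lambda^l$ for all $l\ge1$ is $\Pi^0_1$-complete.
\end{corollary}
\begin{proof}
Membership in $\Pi^0_1$ is clear. By a theorem of Gurevich, finite satisfiability is $\Sigma^0_1$-complete for universal sentences with equality and two unary function symbols \cite[Chapter~4]{BGG}. Replacing the functions by their graphs, as in Appendix~\ref{app:plain}, turns such a sentence into a plain theory $\Theta$ in which $\rhd$ does not occur. Given a finite model of $\Theta$, let $\rhd$ be empty. The proof of Lemma~\ref{lem:encode} then uses finitely many coordinates and satisfies $\chi_0\land\chi_1$ on a finite cube. Conversely, the proofs of Lemmas~\ref{lem:quant} and~\ref{lem:decode} apply unchanged to a finite cube, where $M$ is finite.
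\end{proof}

\section{Related Work}\label{sec:related}

Seats, their five logics and the operators $\mathit{Kn}^a_b$ are due to \cite{MMPS}. Among logics with numerical costs, budget-constrained knowledge was axiomatised in \cite{NT}, and decidability was proved for \emph{Stratified Evidence Logic} in \cite{BFHL} and for a logic of paid queries in \cite{DGG}. The result of \cite{BFHL} is the closest predecessor of Section~\ref{sec:general}, since its frames can be regarded as uniform tropical seats \cite{MMPS}. Our results differ from this work in two respects.

(i) They apply to arbitrary countable semirings and to annotations that vary with the state. The modal techniques in Section~\ref{sec:general} are those of Ladner \cite{Ladner} and Pratt \cite{Pratt}. The first part of Proposition~\ref{prop:fp} adapts Rackoff's induction \cite{Rackoff}, in the form used for alternating vector addition systems by Courtois and Schmitz \cite{CS}. The second part uses the simulation of zero tests by branching due to Lincoln et al.\ \cite{LMSS}.

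(ii) They treat single seats in which both the space and the costs are fixed. For TEL without resources, McKinsey--Tarski theorems were obtained in \cite{BBF}. Theorem~\ref{thm:main} concerns a prescribed annotation, and says nothing against completeness when all annotations of a space are allowed. The runs in Lemma~\ref{lem:fromblueprint} extend the familiar labelling of Cantor space by a finite $\mathbf{S4}$-model \cite{ABB}.

The nearest relative of Section~\ref{sec:two} is the undecidability of three-dimensional cylindric algebras \cite{Maddux} and of products of modal logics such as $\mathbf{S5}^3$ \cite{GKWZ}. The idea of identifying several copies of a domain through a simulated equality comes from that area \cite{Johnson}. Those logics have a normal modality for each named coordinate, and $\mathbf{S5}^n$ is recursively enumerable. Our modalities cannot name a coordinate, so the sorts have to be built from sets of literals. The step beyond recursive enumerability, and the gap between Cantor and Baire space, come from formula~\eqref{eq:stop}.

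\section{Conclusion}\label{sec:conclusion}

Resources affect the complexity of epistemic reasoning in two ways. For the five logics of seats, the only obstacle to decidability is ideal membership in the semiring. For independent questions with a common effective price, the obstacle is the ability to tell two questions from three, and it makes the logic highly undecidable.

Several problems remain. Firstly, we have not determined the complexity of the decidable logic of Theorem~\ref{thm:one}, nor given an axiomatisation of it. Secondly, our dichotomy assumes that all questions have the same price, and a classification for arbitrary price lists is open. Thirdly, the modality $\Box_k$ allows a lucky choice of questions. It would be interesting to study its counterpart for agents who must find the right questions by an adaptive strategy.

\appendix
\section{Appendix: Remaining proofs}\label{app}

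\subsection{Proof of Lemma~\ref{lem:least}}\label{app:least}

By distributivity, both maps take ideals as values. They are monotone, they assign $a_i$ to $U_i$, and they assign $\0$ to $X$. The values of the second map are strong and contain $\0$. Since $\1$ is a $\varnothing$-product and $\varnothing\in\fam_X$, the second map is also bounded.

An $S$-product times an $S'$-product is an $(S\cup S')$-product. Moreover, $S\in\fam_V$ and $S'\in\fam_{V'}$ imply $S\cup S'\in\fam_{V\cap V'}$. This gives the condition on intersections for $\Id$. For $\Id^s$, note in addition that $bb'$ is a summand of $(b\oplus c)(b'\oplus c')$.

Now let $\ann$ be any annotation with $a_i\in\ann(U_i)$ for all $i$. For $S\neq\varnothing$, cut an $S$-product into consecutive segments, each containing one of the designated factors $a_i$. That segment lies in $\ann(U_i)$, so the product lies in $\ann(\bigcap_{i\in S}U_i)$. In particular $\0$ lies there, and this also holds for $S=\varnothing$. Hence $\Id(\bar a,\fam_V)\subseteq\ann(V)$. If $\ann$ is strong and bounded, then $\ann(X)=K$, and each $\ann(V)$ contains $\0$ and is closed under summands. Hence $\Id^s(\bar a,\fam_V)\subseteq\ann(V)$. \qed

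\subsection{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

We decide satisfiability. Let $\Phi$ be the least closed set containing the input $\f$. We repeatedly use the fact that enlarging $T$ shrinks the families in (S2).

For a set $G$ of types, let $G^\circ$ be its largest subset satisfying (S1). A type $t\in G$ is in $G^\circ$ iff for each $\Box\ff\in\Phi\setminus t$ there is $t'\ge t$ in $G$ that omits $\ff$ and satisfies $t'\le t$ or $t'\in G^\circ$. For the `if' direction, note that adding to $G^\circ$ all members of $G$ with the same $\Box$-formulas as $t$ preserves (S1). Recursive calls are needed only for types with more $\Box$-formulas. So membership in $G^\circ$ is decidable in polynomial space with an oracle for $G$.

\emph{The uniform logics.} Go through all sets $W$ of $\F$- and $\A$-formulas of $\Phi$. Let $G$ consist of the types whose $\F$- and $\A$-formulas are exactly those in $W$, and which contain $\ff$ for each $\A\ff\in W$. If some non-empty subset of $G$ is saturated, then so is its superset $G^\circ$. It therefore suffices to test whether $G^\circ$ is saturated and has a member containing $\f$. This takes polynomial space, since each oracle query about a family $\fam$ can be answered by cycling through the types.

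\emph{The logics $\mathbf{S4}_K$ and $\mathbf{S4sb}_K$.} Let $\Phi_k$ be the closed set of those members of $\Phi$ in which $\F$-modalities are nested at most $k$ deep. Let $T_k$ be the set of $\Phi_k$-types realised in some model of the class. By Lemma~\ref{lem:saturated}, it is the union of all saturated sets of $\Phi_k$-types. So it is saturated itself, as (S3) is vacuous.

For $k>0$, the restrictions to $\Phi_{k-1}$ of the members of $T_k$ form the set $T_{k-1}$. So the families in (S2) for $T_k$ can be computed from $T_{k-1}$. Let $G_k$ be the set of $\Phi_k$-types satisfying (S2) with families computed in this way, and let $G_0$ be the set of all $\Phi_0$-types. Then $T_k\subseteq G_k^\circ$. Consequently $G_k^\circ$ is saturated, and $T_k=G_k^\circ$. Thus $T_k$ is decidable in polynomial space with an oracle for $T_{k-1}$. There are at most $|\Phi|$ levels, each using space bounded by the same polynomial in the length of $\f$.

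\emph{The logic $\mathbf{S4sb}_{K\forall}$.} For each set $W$ of $\A$-formulas of $\Phi$, start with the types whose $\A$-formulas are exactly those in $W$ and which contain $\ff$ for each $\A\ff\in W$. Repeatedly delete types violating (S1) or (S2). No member of a saturated subset is ever deleted. Finally, check (S3) and look for $\f$. This takes exponential time.

\emph{Lower bounds.} Every space carries the uniform, strong and bounded annotation with constant value $K$. So all five logics are conservative over $\mathbf{S4}$, which is PSPACE-hard \cite{Ladner}. If $K$ is a ring, this is the only strong bounded annotation, and $\mathbf{S4sb}_{K\forall}=\mathbf{S4sub}_{K\forall}$.

If $K$ is not a ring, the additively invertible elements form a strong ideal $I$ with $\0\in I$ and $\1\notin I$. Given a Kripke frame with relation $R$, take the discrete topology. Put $\ann_x(U)=K$ if $R(x)\subseteq U$, and $\ann_x(U)=I$ otherwise. This is a strong bounded seat in which $\F_\1$ is the box of $R$. Conversely, in a finite strong bounded seat there is a least open set $R(x)$ with $\1\in\ann_x(R(x))$, and again $\F_\1$ is the box of $R$. By the finite model property, the $\{\F_\1,\A\}$-fragment of $\mathbf{S4sb}_{K\forall}$ is therefore the basic modal logic with the global modality, which is EXPTIME-hard \cite{Hem}. \qed

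\subsection{Proof of Proposition~\ref{prop:fp}}\label{app:fp}

Write $K$ as a quotient of $\N[z_1,\dots,z_d]$ by finitely many relations. Two polynomials are equal in $K$ iff they are connected by steps that replace $h+wf$ with $h+wg$, where $w$ is a monomial and $f=g$ is a relation read in either direction.

\emph{Part 1.} Identify monomials with vectors in $\N^d$. Let $M$ be the set of monomials occurring in the products $\prod_{i\in S}a_i$ for $S\in\fam$. Since $d$ is fixed and degrees are bounded by the input length, $M$ has polynomial size and can be computed in polynomial space. The ideal $\Id^s(\bar a,\fam)$ is the least strong ideal containing $\0$ and $M$.

For each relation $f=g$, read in either direction, and each monomial $e$ of $g$, take the \emph{rule} $(e,Y)$, where $Y$ is the set of monomials of $f$. Let $H_0$ be the upward closure of $M$ in $\N^d$, and put
\[
H_{l+1}=H_l\cup\{w+e\mid w\in\N^d,\ (e,Y)\text{ is a rule},\ w+Y\subseteq H_l\},\qquad H=\bigcup_lH_l .
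\]
By induction, every member of $H$ lies in $\Id^s(\bar a,\fam)$. Conversely, $H$ is upward closed, so the polynomials with all monomials in $H$ form a strong ideal. This ideal is invariant under the replacement steps, so it is the preimage of a strong ideal of $K$. Therefore $b\in\Id^s(\bar a,\fam)$ iff all monomials of $b$ lie in $H$.

Let $N\ge1$ bound the entries in $M$ and in the rules. Put $l_0=1$ and $l_{k+1}=l_k+(N(l_k+1))^{k+1}$. We claim that $H=H_{l_d}$ for every such system of vectors and rules, and argue by induction on the dimension. In dimension $0$ there is one vector and the claim is clear.

In dimension $k+1$, let a prime denote deletion of coordinate $i$, and let $H'_l$ and $H'$ be generated from $M'$ by the primed rules. Induction on $l$ shows that $v'\in H'_l$ and $v_i\ge N(l+1)$ imply $v\in H_l$. Indeed, undoing a rule lowers coordinate $i$ by at most $N$, and at level $0$ the value $N$ suffices. Now $v\in H$ implies $v'\in H'=H'_{l_k}$. So every $v\in H$ with an entry at least $N(l_k+1)$ lies in $H_{l_k}$. There are only $(N(l_k+1))^{k+1}$ other vectors, and the chain $H_l$ grows strictly until it stabilises. This proves the claim.

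For fixed $d$, the number $l_d$ is polynomial in $N$. Whether $v\in H_{l_d}$ depends only on vectors with entries at most $\max_iv_i+Nl_d$. There are polynomially many of them, so closing under the rules within this range takes polynomial time.

\emph{Part 2.} Take a deterministic two-counter machine with initial state $q_0$ and a final state $q_f\ne q_0$ that has no instruction. Call a configuration \emph{accepted} if it leads to $(q_f,0,0)$. We choose the machine so that acceptance of $(q_0,n,0)$ is undecidable \cite{Minsky}. The generators of $K$ are the states and $z_1,z_2,e_1,e_2$, and the configuration $(q,k,l)$ is identified with $qz_1^kz_2^l$. Writing $u\le v$ for $u\oplus v=v$, the relations are:
\begin{itemize}
\item $q\le q'z_i$, if $q$ increments counter $i$ and moves to $q'$;
\item $qz_i\le q'$ and $q\le q''\oplus e_i$, if $q$ decrements counter $i$ and moves to $q'$, or moves to $q''$ when that counter is zero;
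\item $\1\le\1$, and $e_iz_{3-i}\le e_i$ and $e_i\le q_f$ for $i=1,2$.
\end{itemize}
We show that $c=q_0z_1^n$ is accepted iff $c\oplus q_f\in q_fK$, which is an instance of $\Mem(K)$. If $c$ is accepted, then $c\le q_f$ by backward induction along the computation, so $c\oplus q_f=q_f$.

For the converse, call a set $H$ of monomials \emph{stable} if, for every relation $u\le v$ and monomial $w$, it contains $wu$ whenever it contains all monomials of $wv$. Having all monomials in a given stable set is invariant under the replacement steps. By inspection of the relations, the following sets are stable:
\begin{itemize}
\item $H'$, consisting of $q_f$ and all $yz_1^kz_2^l$ where $y$ is a non-final state, $e_1$ or $e_2$;
\item $H''$, consisting of the accepted configurations and all $e_iz_{3-i}^l$.
\end{itemize}
Suppose that $c\oplus q_f=q_fh$ in $K$. The monomials on the left lie in $H'$, so those on the right do too, and they must all be $q_f$. They therefore lie in $H''$, and so does $c$. \qed

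\subsection{Proof of Lemma~\ref{lem:plain}}\label{app:plain}

We first find a first-order sentence with the required properties, in the language of arithmetic extended by $\rhd$ and a unary function symbol $f$. Let $\mathsf Q$ be Robinson arithmetic, with successor symbol $\mathsf s$. A non-standard model of $\mathsf Q$ has an infinite chain of predecessors. We use the usual normal forms for analytical sets \cite[Chapter~16]{Rogers}.

If $Z$ is $\Sigma^1_1$, there is an arithmetical formula $\zeta$ such that $e\in Z$ iff $\zeta(e,f)$ holds in $\N$ for some $f$. Take the conjunction of $\mathsf Q$, $\zeta(e,f)$ and $\forall y\,z\,(y\rhd z\leftrightarrow y=\mathsf sz)$. Its terminating models are exactly its standard models, and these are $\Lambda$-small.

If $Z$ is $\Sigma^1_2$, then $e\in Z$ iff for some $f$ a tree $T_{e,f}\subseteq\N^{<\omega}$, uniformly recursive in $e$ and $f$, has no infinite branch. Code finite sequences bijectively by numbers. Let $\tau(u,v)$ be an arithmetical formula in $e,f$ saying that $v$ is an immediate successor of $u$ in $T_{e,f}$. Take the conjunction of $\mathsf Q$ and the universal closure of
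\[
y\rhd z\ \leftrightarrow\ \exists u\,(y=\mathsf su+\mathsf su\land z=u+u)\ \lor\ \exists u\,v\,\bigl(\tau(u,v)\land y=\mathsf s(u+u)\land z=\mathsf s(v+v)\bigr).
\]
By the first disjunct, terminating models are standard. A standard model is $\N$-small, and it terminates iff $T_{e,f}$ has no infinite branch.

It remains to make the sentence plain. Skolemise it, and replace constants by unary functions axiomatised as constant. Add unary functions $\pi_1,\pi_2$, with axioms saying that for all $y,y'$ there is exactly one $z$ with $\pi_1z=y$ and $\pi_2z=y'$. Write $\langle y,y'\rangle$ for this $z$. Replace each function of higher arity by a unary function applied to iterated pairs. Unnest all terms by means of new universally quantified variables, and rewrite $\langle y,y'\rangle=z$ as $\pi_1z=y\land\pi_2z=y'$.

Next, replace each unary function by its graph, with axioms of totality and functionality. Remove atoms with a repeated variable $y$ by using a new universal variable $y'$ under the hypothesis $y=y'$. The only sentences that are not universal are now the totality axioms and the existence of pairs, with prefixes $\forall\exists$ and $\forall\forall\exists$. So the resulting theory $\Theta_e$ is plain.

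Every model of $\Theta_e$ yields a model of the original sentence, and every countably infinite model of that sentence yields a model of $\Theta_e$. In both directions, the domain and $\rhd$ are unchanged. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Let $\Box_{k_1}\ff_1,\dots,\Box_{k_m}\ff_m$ be the modal subformulas of $\f$. Consider families $C_1,\dots,C_m$ of finite compatible sets of literals. For a state $x$ and a truth assignment $\alpha$ to the variables of $\f$, evaluate subformulas at $(x,\alpha)$ by the Boolean rules, counting $\Box_{k_j}\ff_j$ as true iff $x$ includes a member of $C_j$ of size at most $k_j$. Call $(x,\alpha)$ \emph{admissible} if $\ff_j$ evaluates to true for every $j$ such that $x$ includes a member of $C_j$.

We claim that $\f$ is satisfiable iff there are such families, and a countable set $W$ of admissible pairs with at most one pair for each state, such that:
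\begin{enumerate}
\item $\f$ evaluates to true at some pair in $W$;
\item for each $j$ and each finite compatible $s\notin C_j$, the formula $\ff_j$ evaluates to false at some $(x,\alpha)\in W$ with $s\subseteq x$;
\item every state belongs to an admissible pair.
\end{enumerate}
Given a model, let $C_j$ consist of the sets certifying $\ff_j$, and choose witnesses for 1 and 2. Conversely, given these data, assign to each state its assignment in $W$ if it has one, and any admissible assignment otherwise. By induction on subformulas, evaluation agrees with truth. In the modal step, admissibility shows that every member of $C_j$ certifies $\ff_j$, and condition~2 shows that no other set does.

The data can be coded by one function from $\N$ to $\N$, and all requirements except 3 are arithmetical in it. Condition~3 is $\Pi^1_1$, so satisfiability is $\Sigma^1_2$.

Moreover, there are finitely many assignments. So condition~3 says that a finite Boolean combination of open sets, each enumerated effectively from the $C_j$, is the whole space. In conjunctive normal form, this becomes a finite list of inclusions $U\subseteq V$ between effectively enumerated open sets. If $\Lambda$ is finite, then by compactness $U\subseteq V$ iff each basic open set in the enumeration of $U$ is covered by finitely many in the enumeration of $V$. This is arithmetical in the data, so satisfiability is $\Sigma^1_1$. \qed

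\end{document}
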